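# Measuring the Price of Item and User Fairness in Multi-Sided Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform that is considering fairness guarantees for its sellers and customers first wants to know what they will cost. We ask how much experimentation this takes in the multi-sided framework of Chen, Liang, Golrezaei and Bouneffouf. With $N$ items and $M$ user types, the minimax number of test impressions needed to estimate the price of fairness to a small error $\epsilon$ is $\tilde\Theta(N\min\{N,M\}/\epsilon^2)$. The upper bound comes from a non-adaptive design whose cost stops growing once $M$ exceeds $N$. The lower bound holds for adaptive algorithms and shows that, for $M\le N$, this one number is as expensive as the entire matrix of purchase probabilities. Its proof builds a market in which the item and user constraints together force the shadow prices to compute a Hadamard transform. In contrast, $\tilde O(N/\epsilon^2)$ impressions suffice to price user fairness alone.

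## 1. Introduction

Chen et al. (2023) model a platform that maximizes revenue subject to two promises. Each item receives a fraction $\delta^I$ of what it would get under an item-fair policy, and each user type receives a fraction $\delta^U$ of its best possible utility. The share of revenue lost to these promises is the *price of fairness*. A manager needs this number to choose $(\delta^I,\delta^U)$, and a regulator needs it to judge a claim that fairness is too expensive.

Chen et al. bound and plot the price of fairness for a known instance, and they suggest A/B testing when the instance is unknown. How large the test must be is not obvious. Estimating every purchase probability takes about $NM/\epsilon^2$ impressions, which is prohibitive for a finely segmented audience. The target, however, is a single number, and the platform's unconstrained optimal revenue can be estimated from about $N/\epsilon^2$ impressions.

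We therefore ask two questions: (1) *How many experiments does it take to learn the price of fairness?* and (2) *Which side of the market makes it expensive to learn?* Our contributions are as follows.

1. **A design whose cost saturates in the number of user types.** Our algorithm, PANEL, estimates the price of fairness with $\tilde O(N\min\{N,M\}/\epsilon^2)$ non-adaptive experiments (Theorem 1). One run covers all fairness levels that are feasible with a fixed margin. It handles visibility, marketshare and revenue outcomes, under maxmin or Kalai–Smorodinsky (K-S) fairness.

2. **A matching lower bound.** Our main result is that every adaptive algorithm needs $\tilde\Omega(N\min\{N,M\}/\epsilon^2)$ experiments (Theorem 2). This holds for any one fixed pair $\delta^I,\delta^U>0$ with $\delta^I+\delta^U<1$. It holds even when the items' entitlements are known and the platform ranks items exactly as its users do.

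3. **An asymmetry between the two sides.** Pricing user fairness alone takes $\tilde\Theta(N/\epsilon^2)$ experiments. Pricing item fairness alone is already almost quadratic in $N$ when $M\ge N$ (Proposition 1). If the platform discloses one shadow price per item, a regulator can verify a claimed cost with $\tilde O(N/\epsilon^2)$ experiments (Proposition 2).

### 1.1. Related Works

**Price of fairness in recommender systems.** The concept is due to Bertsimas et al. (2011). Greenwood et al. (2024) and Seputis et al. (2026) study how large the trade-off between items and users is. Chen et al. (2023) and Procaccia et al. (2024) bound the regret of learning a fair policy. We know of no earlier work on the number of experiments needed to measure the trade-off.

**Estimating an optimal value.** Even without constraints, learning an $\epsilon$-optimal policy for $M$ equally likely types takes order $NM/\epsilon^2$ samples (Shahverdikondori et al. 2026). Kong et al. (2020) and Lee et al. (2023) show that the optimal value can be cheaper than the policy in unconstrained linear bandits. Wang et al. (2022) estimate functionals of a population of arms.

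Our sampling scheme is multilevel Monte Carlo (Heinrich 2001, Giles 2008). Giles and Goda (2019) apply it to expected maxima, and Sinha and Chakrabarty (2024) apply it uniformly over a decision variable. Lemma 4 is a variant of these results. What our upper bound adds is a reduction of the fair problem to that form, with constants independent of $N$ and $M$.

**Query lower bounds.** The closest lower bound is by Azarmehr et al. (2025). For every $\vartheta>0$, estimating the size of a maximum matching to a sufficiently small constant accuracy takes $\Omega(n^{2-\vartheta})$ noiseless queries. A polynomial loss is unavoidable at constant accuracy (Bhattacharya et al. 2023). We use their theorem only for item fairness alone.

For the two-sided problem we give a different construction. It loses only logarithmic factors, and it gives $NM$ in place of $M^{2-\vartheta}$ when $M<N$. It uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011). Hiding a statistic behind a Hadamard transform is familiar from Forrelation (Aaronson and Ambainis 2015). Our simulation of weakly biased coins is in the spirit of Ben-David and Blais (2020).

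## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $(v)^+=\max\{v,0\}$. A tilde on $O$, $\Omega$ or $\Theta$ hides polylogarithmic factors.

### 2.1. Platform's Recommendation Problem

We use the single-item model of Chen et al. (2023). A user has type $j\in[M]$ with probability $p_j>0$. If shown item $i\in[N]$, she buys it with probability $y_{i,j}$, and a purchase earns the platform $r_i$. A policy $x\in\Delta_N^M$ shows item $i$ to type $j$ with probability $x_{i,j}$. The outcomes of the platform, the items and the users are

$$\mathrm{REV}(x)=\sum_{i,j}p_jr_iy_{i,j}x_{i,j},\qquad O^I_i(x)=\sum_jp_jL_i(y_{i,j})x_{i,j},\qquad O^U_j(x)=\sum_iu(y_{i,j})x_{i,j}.$$

Here $L_i(v)$ is $1$ for *visibility*, $v$ for *marketshare*, or $r_iv$ for *revenue*.

**Assumption 1.** For a constant $\ell\in(0,1/4]$, all $y_{i,j}$ lie in $Y=[\ell,1-\ell]$ and all $r_i$ lie in $[\ell,1]$. The utility function $u$ is positive and Lipschitz on $Y$.

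### 2.2. Fair Solutions and the Price of Fairness

The item-fair solution attains $z=\max_x\min_iO^I_i(x)/c_i$. Here $c_i=1$ for maxmin fairness, and $c_i=\sum_jp_jL_i(y_{i,j})$ for K-S fairness. At the optimum all these ratios equal $z$, since an item above the minimum could pass a little traffic to all the others. The *entitlement* of item $i$ is therefore $e_i=zc_i$. For visibility, $e_i=1/N$.

For $\delta=(\delta^I,\delta^U)$, the fair recommendation problem is

$$F(\delta)=\max_{x\in\Delta_N^M}\mathrm{REV}(x)\quad\text{s.t.}\quad O^I_i(x)\ge\delta^Ie_i\ \ \forall i,\qquad O^U_j(x)\ge\delta^U\max_iu(y_{i,j})\ \ \forall j.\tag{FAIR}$$

The price of fairness is $\mathrm{PoF}(\delta)=1-F(\delta)/F(0,0)$.

**Definition 1 (Feasibility with a margin).** For $\gamma>0$, the pair $\delta$ is *$\gamma$-feasible* if Problem (FAIR) is feasible at $(\delta^I+\gamma,\delta^U+\gamma)$.

Mixing the item-fair solution with the users' favorite items shows that every pair with $\delta^I+\delta^U\le1-2\gamma$ is $\gamma$-feasible on every instance.

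## 3. Estimating the Price of Fairness from Experiments

### 3.1. Experimental Setting and Goals

The platform knows $p$, $r$ and $u$, but not $y$. An *experiment* shows a chosen item $i$ to a user of a chosen type $j$ and returns an independent Bernoulli$(y_{i,j})$ purchase decision.

**Definition 2 (Estimator).** An *$\epsilon$-estimator with budget $Q$* is a possibly randomized and adaptive algorithm that runs at most $Q$ experiments. On every instance, its output must be within $\epsilon$ of $\mathrm{PoF}(\delta)$ with probability at least $2/3$.

An A/B test or online algorithm that serves $T$ arriving users can be simulated with $T$ experiments. Our lower bounds therefore apply to all such procedures.

### 3.2. Challenges of the Experimental Setting

**(1) Item constraints couple all user types.** The best recommendation for one type depends on how cheaply the other types can meet each item's quota. The quotas themselves may depend on $y$.

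**(2) A small sample of types must still be measured accurately.** Optimizing over noisy estimates creates bias. Suppressing it by measuring each of $1/\epsilon^2$ sampled types to accuracy $\epsilon$ would make the cost scale as $\epsilon^{-4}$.

### 3.3. Algorithm Description

**Decouple the types with shadow prices.** Let $\Lambda=2/(\gamma\ell^2)$. For $\lambda\in[0,\Lambda]^N$, $d\in[0,1-\gamma]$ and $q\in[0,1]^N$, define two functions of $v\in Y^N$:

$$\phi_{\lambda,d}(v)=\max\Big\{\sum_i\big(r_iv_i+\lambda_iL_i(v_i)\big)x_i:\ x\in\Delta_N,\ \sum_iu(v_i)x_i\ge d\max_iu(v_i)\Big\},$$

$$\psi_q(v)=\max_iq_iL_i(v_i).$$

Write $\langle f\rangle=\sum_jp_jf(y_{:,j})$. These population averages determine both the entitlements and $F(\delta)$ (Lemmas 1 and 2).

**Measure many types coarsely and a few types finely.** PANEL estimates each average by a telescoping sum over random panels of types.

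**Algorithm 1 (PANEL).** *Input:* accuracy $\epsilon\in(0,1)$, margin $\gamma$, failure probability $\alpha$.

1. **Initialization.** Let $\Phi$ contain the functions $\phi_{\lambda,d}$ and $\psi_q$ whose parameters are multiples of $\epsilon$. Let $C_0$ be the constant of Lemma 3. Set
$$K=\lceil\log_2(4/\epsilon)\rceil,\qquad B=\lceil\log(24NK/\epsilon)\rceil,\qquad n_k=\big\lceil72K^24^{-k}\epsilon^{-2}\log(2K|\Phi|/\alpha)\big\rceil.$$

2. **Run the panels.** For each $k\in[K]$, draw $n_k$ types independently from $p$. For each draw, show every item $4^kB$ times. Let $\hat v^{(k)}$ be the vector of purchase frequencies, projected onto $Y^N$. For $k\ge2$, form $\hat v^{(k-1)}$ in the same way from the first quarter of each item's impressions. Set $\hat v^{(0)}=(\frac12,\dots,\frac12)$.

3. **Estimate the averages.** For $f\in\Phi$ and each draw in panel $k$, clip $f(\hat v^{(k)})-f(\hat v^{(k-1)})$ to $[-3C_02^{-k},3C_02^{-k}]$. Let $\hat f$ be $f(\hat v^{(0)})$ plus the sum of the $K$ panel means of these clipped differences. For $f\notin\Phi$, round its parameters down to the grid.

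4. **Estimate the entitlements.** For maxmin fairness, set $\hat c_i=1$. For K-S fairness, let $\hat c_i$ be $\hat\psi_q$ at the $i$-th unit vector, projected onto $[\ell^2,1]$. Set $\hat e_i=\hat z\hat c_i$, where
$$\hat z=\inf\Big\{\hat\psi_q\Big/\sum_iq_i\hat c_i:\ q\in[0,1]^N,\ \sum_iq_i\ge\ell^4N\Big\}.$$

5. **Output** $\widehat{\mathrm{PoF}}(\delta)=1-\hat F(\delta)/\hat\phi_{0,0}$, where $\hat F(\delta)=\inf_{\lambda\in[0,\Lambda]^N}\{\hat\phi_{\lambda,\delta^U}-\delta^I\sum_i\lambda_i\hat e_i\}$.

If $M\le N$, replace Steps 2 and 3 as follows. Test every pair $\lceil\epsilon^{-2}\log(2NM/\alpha)\rceil$ times, project the frequencies $\hat y$ onto $Y$, and set $\hat f=\sum_jp_jf(\hat y_{:,j})$.

### 3.4. Theoretical Analysis

**Theorem 1 (Performance of PANEL).** *Under Assumption 1, PANEL runs $\tilde O(N\min\{N,M\}/\epsilon^2)$ experiments. With probability at least $1-\alpha$,*
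$$|\widehat{\mathrm{PoF}}(\delta)-\mathrm{PoF}(\delta)|\le C\epsilon\quad\text{for all $\gamma$-feasible }\delta,$$
*provided that $\epsilon\le1/C$. The constant $C$ and the hidden constants depend only on $\ell$, $u$ and $\gamma$. For $M>N$, the budget does not depend on $M$.*

Our main result is that this budget is optimal up to logarithmic factors.

**Theorem 2 (Lower bound).** *Fix $\delta^I,\delta^U>0$ with $\delta^I+\delta^U<1$, and let $\ell\le\delta^U/40$. Let the item outcome be visibility, with $u(v)=v$ and $r_i=1$ for all $i$. Put $D=\min\{N,M\}$. There is $c>0$, depending only on $\delta$, such that whenever $D\ge1/c$ and $\epsilon\le c/\log^6D$, every $\epsilon$-estimator has budget*
$$Q\ \ge\ \frac{c\,N\min\{N,M\}}{\epsilon^2\log^{15}D}.$$

Theorem 1 is proved in Appendix A. The market behind Theorem 2 is described in Section 4 and analyzed in Appendix B.

**Remark 1 (Scope).** We count experiments, not running time or the wait for a given type to arrive. Steps 4 and 5, as written, search an exponentially large grid. We have not optimized the logarithmic factors.

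### 3.5. Extensions to Additional Setups

Both results below are proved in Appendix C.

**One-sided fairness.** The two promises contribute very differently to the cost of estimation.

**Proposition 1.**

*(i) Fix $\delta^I=0$ and $\delta^U\in(0,1)$. Then $\tilde O(N/\epsilon^2)$ experiments suffice for any $M$. For $u(v)=v$, $\ell\le\delta^U/40$, $N\ge2$ and $\epsilon$ below a constant, $\Omega(N/\epsilon^2)$ are necessary.*

*(ii) Fix $\delta^U=0$, $\delta^I\in(0,1)$ and $\vartheta>0$, and let the outcome be visibility. For large $N$, $M\ge N$ and $\epsilon$ below a constant, $\Omega(N^{2-\vartheta}/\epsilon^2)$ experiments are necessary.*

**Verifying a claimed cost.** An informed platform can convince a regulator that fairness is expensive without being trusted.

**Proposition 2.** *Let the outcome be visibility, and let $\delta$ be $\gamma$-feasible. Suppose the platform announces $\lambda\in[0,\Lambda]^N$. With $\tilde O(N/\epsilon^2)$ experiments, the regulator can estimate to within $\epsilon$ a number that is at most $\mathrm{PoF}(\delta)$ for every $\lambda$, and equal to it for some $\lambda$.*

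## 4. A Market That Computes a Hadamard Transform

The construction rests on one observation. Suppose a type has a binding user constraint and is shown three items with equally spaced purchase probabilities. Then the shadow price of the middle item must be the midpoint of the other two. User types can thus serve as gates of a circuit whose wires are items.

Throughout this section and Appendix B, constants may depend on $\delta$, and $m$ is sufficiently large.

**The transform.** Let $n=4^m$, and index the coordinates of $\mathbb R^n$ by $a\in[4]^m$. The $4\times4$ matrix $G=\frac12\mathbf 1\mathbf 1^\top-I$ reflects four numbers in their mean. Let $G_t$ apply $G$ along the $t$-th digit of $a$, and let $H=G_1\cdots G_m$. The $G_t$ are commuting symmetric involutions, so $H$ is symmetric and orthogonal. Its entries are $\pm n^{-1/2}$, and $H\mathbf 1=\mathbf 1$.

**The circuit.** There is a *wire* $(t,a)$ for each $0\le t\le m$ and $a\in[4]^m$. Layer $0$ is the input, and layer $m$ is the output.

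For $t\ge1$, a *block* consists of four indices $a^1,\dots,a^4$ that differ only in digit $t$, with $a^k_t=k$. Write $w_k=(t-1,a^k)$ and $w_k'=(t,a^k)$. Each block has three extra wires $w_{12},w_{34},w_*$ and seven *gates*:

$$(w_1,w_{12},w_2),\qquad(w_3,w_{34},w_4),\qquad(w_{12},w_*,w_{34}),\qquad(w_k,w_*,w_k')\ \text{ for }k\in[4].$$

There are $W=n(1+7m/4)$ wires in total. We take the largest $m$ with $3W\le D$, so $m=\Theta(\log D)$ and $n=\Theta(D/m)$.

Let $\mathbf 1_w\in\mathbb R^W$ be the unit vector of wire $w$. For a gate $g=(w^-,w^0,w^+)$, put $A_g=\mathbf 1_{w^-}-2\cdot\mathbf 1_{w^0}+\mathbf 1_{w^+}$. Call $\xi\in\mathbb R^W$ *consistent* if $A_g^\top\xi=0$ for all $g$.

Each input $v\in\mathbb R^n$ extends to a unique consistent vector $\xi^v$. Its layer $t$ is $G_t\cdots G_1v$, and its extra wires carry averages of entries of the preceding layer. In particular, its output is $Hv$.

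**Purchase levels.** Let $\pi=\xi^v$ for $v_a=\sum_t(2a_t-5)$. In each block, the inputs of $\pi$ are a constant plus $(-3,-1,1,3)$, and the outputs are that constant minus $(-3,-1,1,3)$. Hence $|\pi_w|\le3m$, and every gate has $1\le|\pi_{w^\pm}-\pi_{w^0}|\le3$. Define the consistent vector

$$\bar y_w=4\beta+\frac{\beta\pi_w}{3m}\in[3\beta,5\beta],\qquad\text{where }\beta=\delta^U/40.$$

**Items.** Each wire is a bundle of $\lfloor N/(2W)\rfloor$ identical items, and traffic sent to a wire is split equally among them. The quota of a wire is $\tau=\lfloor N/(2W)\rfloor\delta^I/N=\Theta(1/W)$. The other $N'\ge N/2$ items form the *pool*.

**User types.** The instance depends on a small scale $\eta>0$, a vector $b\in[-m,m]^n$, and one pool item for each $a$, called its *needle*. Put

$$\omega=\frac{\tau}{48m},\qquad P=\frac{\tau}{3(1-\delta^U)},\qquad\chi_a=\frac{(1-\delta^U)(\frac12+\eta m)}{\frac12+\eta m-2\bar y_{(m,a)}}\in[1-\delta^U,1).$$

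The table lists the types and their purchase probabilities. Every unlisted probability is $\beta$.

| Type | Mass | Own wires | $y$ on own wire $w$ | $y$ on the pool |
|---|---|---|---|---|
| gate $g$ | $\tau/2$ | $w^-,w^0,w^+$ | $\bar y_w$ | $\bar y_{w^0}/\delta^U$ |
| input $a$ | $P$ | $(0,a)$ | $2\bar y_w$ | $\frac12+\eta(m+b_a)$ on its needle, $\frac12$ elsewhere |
| output $a$ | $2\omega/\chi_a$ | $(m,a)$ | $2\bar y_w$ | $\frac12+\eta m$ |
| filler $w$ | see below | $w$ | $2\bar y_w$ | $\beta$ |
| bulk | the remainder | none | n/a | $\frac12$ |

The *base traffic* of a gate or input type is $\tau/6$ to each of its own wires. That of an output type is $\omega$. Each wire belongs to at most five such types. The mass of its filler is whatever brings its total base traffic to $\tau$, so this mass is at least $\tau/6$.

Gates and fillers have total mass at most $W\tau$. Inputs and outputs have total mass $O(n\tau)=O(1/m)\le1-\delta^I$. The bulk therefore has mass at least $\delta^I-W\tau=\delta^IN'/N$.

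There are at most $3W\le M$ types, and we split the bulk into identical types to reach $M$. The masses do not depend on $b$ or on the needles.

**Why this market is hard.** Appendix B establishes three facts.

- The price of fairness reveals $\|Hb\|_1$.
- Estimating $\|Hb\|_1$ requires reading $\tilde\Omega(n)$ coordinates of $b$.
- Reading a coordinate requires finding its needle, which costs $\tilde\Omega(N/\epsilon^2)$ experiments on average.

## 5. Conclusion and Future Directions

Measuring the price of two-sided fairness takes $\tilde\Theta(N\min\{N,M\}/\epsilon^2)$ experiments. Up to logarithmic factors, finer segmentation makes the task harder only until there are as many user types as items.

Our lower bound is proved for visibility, and we have not proved it for the other two outcomes. Other open cases are item fairness alone when $M\ll N$, the Nash bargaining benchmark, and the recommendation of assortments.

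# Appendices

## A. Proof for Theorem 1

### A.1. Lemmas

**Lemma 1 (Bounded shadow prices).** *If $\delta$ is $\gamma$-feasible, then*
$$F(\delta)=\min_{\lambda\in[0,\Lambda]^N}\Big\{\langle\phi_{\lambda,\delta^U}\rangle-\delta^I\sum_i\lambda_ie_i\Big\}.$$

**Lemma 2 (Entitlements).** *We have $z\le1/(\ell^2N)$, and*
$$z=\min\Big\{\langle\psi_q\rangle\Big/\sum_iq_ic_i:\ q\in[0,1]^N,\ \sum_iq_i\ge\ell^4N\Big\}.$$

**Lemma 3 (Lipschitzness).** *The maps $(\lambda,d,v)\mapsto\phi_{\lambda,d}(v)$ and $(q,v)\mapsto\psi_q(v)$ are $C_0$-Lipschitz in the sup norm, where $C_0$ depends only on $\ell$, $u$ and $\gamma$.*

**Lemma 4 (Panels).** *Let $\Phi$ be any finite family of functions on $Y^N$ that are $C_0$-Lipschitz in the sup norm. Steps 2 and 3 use at most $144K^3BN\epsilon^{-2}\log(2K|\Phi|/\alpha)$ experiments. With probability at least $1-\alpha$, they give $|\hat f-\langle f\rangle|\le C_0\epsilon$ for all $f\in\Phi$.*

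### A.2. Proof of Theorem 1

Suppose $M>N$. Since $\log|\Phi|=O(N\log(2/\epsilon))$, Lemma 4 gives a budget of $\tilde O(N^2/\epsilon^2)$. By Lemmas 3 and 4, with probability at least $1-\alpha$, every $\hat\phi_{\lambda,d}$ and $\hat\psi_q$ is within $2C_0\epsilon$ of its population average.

If $M\le N$, the budget is $\tilde O(NM/\epsilon^2)$. The same accuracy follows from Hoeffding's inequality and Lemma 3.

On this event, $|\hat c_i-c_i|=O(\epsilon)$. In Lemma 2 and Step 4, both denominators are at least $\ell^6N$, and they differ by $O(\epsilon N)$. The numerators are $O(1)$ and differ by $O(\epsilon)$. Hence $|\hat z-z|=O(\epsilon/N)$, and $\sum_i|\hat e_i-e_i|=O(\epsilon)$.

Lemma 1 now gives $|\hat F(\delta)-F(\delta)|=O(\epsilon)$ for every $\gamma$-feasible $\delta$. Finally, $\langle\phi_{0,0}\rangle=F(0,0)\ge\ell^2$, so the ratio in Step 5 also has error $O(\epsilon)$. ∎

### A.3. Proof of Lemma 1

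Let $X$ be the set of policies that satisfy the user constraints, and let $s_i(x)=(\delta^Ie_i-O_i^I(x))^+$. The set $X$ is a product over types. By the minimax theorem, the right-hand side of the lemma equals

$$\max_{x\in X}\Big\{\mathrm{REV}(x)-\Lambda\sum_is_i(x)\Big\},$$

which is at least $F(\delta)$.

For the converse, fix $x\in X$ and put $S=\ell^{-2}\sum_is_i(x)$. Let $x^{(i)}$ show item $i$ to everyone, and let $x^\circ$ be feasible at $(\delta^I+\gamma,\delta^U+\gamma)$. Consider the policy

$$x'=\frac{x+\ell^{-2}\sum_is_i(x)\,x^{(i)}+(S/\gamma)\,x^\circ}{1+S+S/\gamma}.$$

Since $O^I_i(x^{(i)})\ge\ell^2$, the numerator gives item $i$ at least

$$\delta^Ie_i+(S/\gamma)(\delta^I+\gamma)e_i\ \ge\ (1+S+S/\gamma)\,\delta^Ie_i.$$

The same computation, using only $x$ and $x^\circ$, applies to each user constraint. So $x'$ is feasible. As $\mathrm{REV}(x)\le1$ and $\gamma\le1$,

$$F(\delta)\ge\frac{\mathrm{REV}(x)}{1+2S/\gamma}\ge\mathrm{REV}(x)-\frac{2S}{\gamma}=\mathrm{REV}(x)-\Lambda\sum_is_i(x).\qquad∎$$

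### A.4. Proof of Lemma 2

We have $z\sum_ic_i=\sum_ie_i\le1$ and $c_i\in[\ell^2,1]$, which gives the first claim.

By the minimax theorem, $z$ is the minimum of $\langle\psi_q\rangle/\sum_iq_ic_i$ over nonzero $q\ge0$. Scale a minimizer so that $\max_iq_i=1$. Then $\langle\psi_q\rangle\ge\ell^2$, and so $\sum_iq_i\ge\sum_iq_ic_i=\langle\psi_q\rangle/z\ge\ell^4N$. ∎

### A.5. Proof of Lemma 3

The claim for $\psi$ is immediate. For $\phi$, take two parameter triples at distance $h$, and let $x$ be optimal for the first. Under the second triple, $x$ violates the user constraint by $O(h)$, while always showing the favorite item has slack at least $\gamma\min_Yu$.

Mixing $x$ with that item at weight $O(h)$ therefore restores feasibility. The objective coefficients lie in $[0,1+\Lambda]$ and change by $O(h)$, so the value drops by $O(h)$. Exchanging the two triples completes the proof. ∎

### A.6. Proof of Lemma 4

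Let $v$ be the true column of a drawn type, and put $\epsilon'=\epsilon/(12K)$. For $k\ge1$, Hoeffding's inequality gives

$$\mathbb P\big(\|\hat v^{(k)}-v\|_\infty>2^{-k}\big)\le2Ne^{-2B}\le\epsilon'.$$

For $k=0$ this probability is zero. Clipping thus changes a difference with probability at most $2\epsilon'$, and by at most $C_0$.

Without clipping, the expectations telescope to $\mathbb Ef(\hat v^{(K)})$. The bias of $\hat f$ is therefore at most $C_0(2^{-K}+\epsilon'+2K\epsilon')\le C_0\epsilon/2$.

The clipped differences in panel $k$ are independent and lie in an interval of length $6C_02^{-k}$. Their mean deviates from its expectation by more than $C_0\epsilon/(2K)$ with probability at most

$$2\exp\Big(-\frac{n_k4^k\epsilon^2}{72K^2}\Big)\le\frac{\alpha}{K|\Phi|}.$$

A union bound proves the accuracy claim. Since $4^K\le64/\epsilon^2$, the ceiling in $n_k$ at most doubles its argument. Summing $n_k4^kBN$ over $k$ gives the budget. ∎

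## B. Proof for Theorem 2

### B.1. Definitions and Lemmas

By Lemma 8, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $2m$ moments agree and which satisfy $\mathbb E_{\nu_1}|h|-\mathbb E_{\nu_0}|h|\ge2\sigma$. Here $\sigma=c_0/m$ for an absolute constant $c_0\in(0,1]$.

Under *hypothesis* $\iota\in\{0,1\}$, draw $h_a\sim\nu_\iota$ and $Z_a\sim\mathcal N(0,1)$ independently for all $a$, and set

$$s=h+\sigma Z,\qquad b=Hs,\qquad\zeta=\operatorname{sign}(s).$$

The needles are independent and uniform on the pool. When building the instance of Section 4, we clip each $b_a$ to $[-m,m]$.

**Definition 3 (Tame vector).** The vector $s$ is *tame* if it has no zero entry and, for every $0\le t\le m$, all entries of $G_{t+1}\cdots G_ms$ and of $G_{t+1}\cdots G_m\zeta$ lie in $[-m,m]$.

For tame $s$, the case $t=0$ shows that no clipping occurs.

**Lemma 5 (Value of the market).** *If $s$ is tame and $\eta\le\beta^2/(8m^2)$, then*
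$$F(\delta)=F_0+\eta\omega\|s\|_1+\eta\Big(P-\frac\tau6\Big)\sum_as_a,\qquad F(0,0)=V_0+\eta P\sum_as_a,$$
*where $F_0$ and $V_0\in[\beta,1]$ depend neither on $s$ nor on the needles.*

**Lemma 6 (Few coordinates reveal little).** *Suppose a randomized algorithm adaptively reads at most $\sigma^2n$ coordinates of $b$. The total variation distance between its output laws under the two hypotheses is at most $n/\sqrt{(2m)!}$.*

**Lemma 7 (Simulating weak coins).** *Consider $J$ coins with success probabilities in $[\frac12,\frac12+\Delta]$, where $0<8\Delta\le\rho\le\frac12$. Say that a simulator* opens *a coin when it looks up that coin's probability. Any algorithm making at most $Q$ tosses can be simulated exactly while opening, in expectation, at most $\rho J+512\Delta^2Q/\rho^2$ coins.*

### B.2. Proof of Theorem 2

**(1) The price of fairness separates the hypotheses.** The $s_a$ are independent, symmetric and sub-Gaussian with variance proxy $2$. The $\zeta_a$ are independent uniform signs. The matrices in Definition 3 are orthogonal, so $s$ fails to be tame with probability at most $4(m+1)4^me^{-m^2/4}$.

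Combining this with Chebyshev's inequality, the following hold together with probability at least $0.99$:

$$s\text{ is tame},\qquad\Big|\sum_as_a\Big|\le30\sqrt n,\qquad\Big|\|s\|_1-n\,\mathbb E_\iota|s_a|\Big|\le30\sqrt n.$$

On this event, Lemma 5 gives

$$\mathrm{PoF}(\delta)=\Pi_\iota+O(\eta\tau\sqrt n),\qquad\text{where }\Pi_\iota=1-\frac{F_0+\eta\omega n\,\mathbb E_\iota|s_a|}{V_0}.$$

By Jensen's inequality and the triangle inequality, $\mathbb E|h_a|\le\mathbb E|s_a|\le\mathbb E|h_a|+\sigma$. Hence

$$\Pi_0-\Pi_1\ \ge\ \Gamma:=\eta\omega n\sigma=\Theta(\eta/m^3).$$

The error term is $O(\Gamma m^2/\sqrt n)$, which is at most $\Gamma/4$ for large $m$.

Choose $\eta$ so that $\Gamma=5\epsilon$, which gives $\eta=\Theta(\epsilon m^3)$. Put $\Delta=2\eta m$ and $\rho=\sigma^2/800$. Because $\epsilon\le c/\log^6D$, we have $\eta\le\beta^2/(8m^2)$ and $8\Delta\le\rho$. All purchase probabilities then lie in $[\beta,3/4]\subseteq Y$.

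Given an $\epsilon$-estimator, report the $\iota$ for which $\Pi_\iota$ is closer to its output. Under each hypothesis, this test is correct with probability at least $2/3-0.01$.

**(2) A small budget finds few needles.** Suppose that

$$Q\le\frac{\rho^3nN'}{512\Delta^2}.\tag{1}$$

The only unknown entries of $y$ are the $nN'$ pairs of an input type and a pool item. Apply Lemma 7 to these coins. The expected number opened is at most $2\rho nN'$. Opening a coin reveals whether it is the needle of its type $a$, and only in that case is $b_a$ read.

Given the history, an undiscovered needle is uniform among the unopened coins of its type. While fewer than $N'/2$ coins of that type are open, each opening finds the needle with probability at most $2/N'$. The number of types with at least $N'/2$ open coins is at most $2/N'$ times the number of openings. The expected number of needles found is therefore at most

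$$\frac4{N'}\cdot2\rho nN'=\frac{\sigma^2n}{100}.$$

**(3) Conclusion.** Abort the simulation if it is about to read more than $\sigma^2n$ coordinates of $b$. By Markov's inequality, this happens with probability at most $0.01$.

The needles are independent of $b$, so they can be treated as internal randomness. We obtain an algorithm as in Lemma 6 that identifies $\iota$ with probability at least $2/3-0.02$. Its two output laws are thus at distance more than $1/4$. This contradicts Lemma 6, because $4^m/\sqrt{(2m)!}\to0$.

Hence (1) fails. Substituting $\rho=\Theta(m^{-2})$, $\Delta=\Theta(\epsilon m^4)$, $n=\Theta(D/m)$ and $N'\ge N/2$ gives $Q=\Omega(ND/(\epsilon^2m^{15}))$. ∎

### B.3. Proof of Lemma 5

We give a feasible policy, certify its optimality with shadow prices, and compute its revenue.

**A feasible policy.** Fix a block and $o\in\mathbb R^4$, and put $S=\sum_ko_k$. Comparing coefficients wire by wire gives

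$$\sum_ko_k\mathbf 1_{w_k'}-\sum_k(Go)_k\mathbf 1_{w_k}=\sum_ko_kA_{(w_k,w_*,w_k')}-SA_{(w_{12},w_*,w_{34})}-\frac S2\Big(A_{(w_1,w_{12},w_2)}+A_{(w_3,w_{34},w_4)}\Big).$$

Apply this to every block of every layer $t$, taking $o$ from $G_{t+1}\cdots G_m\zeta$, and sum. The left-hand sides telescope. By tameness, every coefficient on the right is at most $4m$ in absolute value. Hence there are numbers $t_g$ with $|t_g|\le4m\omega=\tau/12$ such that

$$\sum_gt_gA_g+\omega\sum_a\zeta_a\mathbf 1_{(m,a)}-\omega\sum_a(H\zeta)_a\mathbf 1_{(0,a)}=0.\tag{2}$$

Define a policy $x$ through the traffic $p_jx_{i,j}$ that it sends.

- Gate $g$ sends its base traffic plus $t_gA_g$ to its three wires.
- Input $a$ sends $\tau/6-\omega(H\zeta)_a$ to its wire and the rest to its needle.
- Output $a$ sends $\omega(1+\zeta_a)$ to its wire and the rest to the pool.
- Each filler sends everything to its wire.
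- The bulk is spread evenly over the pool.

All these amounts are nonnegative. By (2), each wire receives exactly $\tau$. The bulk alone gives each pool item at least $\delta^I/N$. So the item constraints hold.

The user constraints also hold.

- Fillers and the bulk see only favorite items.
- An input type sends at most $\tau/3=(1-\delta^U)P$ to its wire. It therefore sees its needle, a favorite, with probability at least $\delta^U$.
- An output type sends a share $0$ or $\chi_a$ to its wire. By definition, $\chi_a$ is the largest share that its constraint permits.
- A gate type has utility $\bar y_{w^0}$, because $\bar y$ is consistent. For large $m$ its favorites are the pool items, since $\bar y_{w^0}/\delta^U\ge\bar y_{w^0}+\beta/m$. Its constraint thus holds with equality.

**Optimality.** Let $\xi=m\mathbf 1+\xi^b$. This vector is consistent, with inputs $m+b_a$ and outputs $m+s_a$. Layer $t$ of $\xi^b$ is $G_{t+1}\cdots G_ms$, so tameness gives $\xi\in[0,2m]^W$.

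Give each item of wire $w$ the price

$$\lambda_w=\tfrac12-2\bar y_w+\eta\xi_w>0,$$

and give pool items the price $0$. Call $y_{i,j}+\lambda_i$ the *score* of item $i$ for type $j$. We claim that under $x$, each type maximizes its expected score subject to its user constraint.

Consider first a type that is not a gate. Its own wire $w$ scores $\frac12+\eta\xi_w$, and every other wire scores at most $\frac12-5\beta+2\eta m<\frac12$. This proves the claim for fillers and the bulk.

For input $a$, its wire and its needle share the top score $\frac12+\eta(m+b_a)$. For output $a$, its wire outscores the pool by $\eta s_a$. The best share for that wire is therefore $\chi_a$ if $s_a>0$ and $0$ otherwise, as in $x$.

Now consider a gate. Both $\xi$ and $\bar y$ satisfy its midpoint relation, and $|\bar y_{w^\pm}-\bar y_{w^0}|\ge\beta/(3m)$. So there is $\kappa$ with $|\kappa|\le6m^2/\beta$ such that $\xi_w-\kappa\bar y_w$ is constant on its three wires. Give the user constraint the multiplier $\mu=1-\eta\kappa>0$.

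The adjusted score $(1+\mu)y_{i,j}+\lambda_i$ equals $\frac12+\eta(\xi_w-\kappa\bar y_w)$ on the gate's own wires, so these three tie. Dropping the terms proportional to $\eta$ changes any adjusted score by at most $\eta(|\kappa|+2m)\le\beta$. Without those terms, the adjusted score is $\frac12$ on the own wires, at most $\frac12-4\beta$ on other wires, and at most $\frac14$ on the pool.

The own wires thus have the top adjusted score. Since the user constraint is tight, the claim follows for gates too.

For any feasible $x'$, we now have

$$\mathrm{REV}(x')\le\mathrm{REV}(x')+\sum_i\lambda_i\Big(O_i^I(x')-\frac{\delta^I}N\Big)\le\mathrm{REV}(x)+\sum_i\lambda_i\Big(O_i^I(x)-\frac{\delta^I}N\Big)=\mathrm{REV}(x).$$

The second inequality is the claim. The equality holds because every item with a positive price receives exactly its quota.

**Revenue.** The revenue from gates, fillers and the bulk does not depend on $s$. Define the consistent vector $\xi^\circ_w=2\bar y_w-\frac12-\eta m$. Output $a$ yields a constant plus $\omega\zeta_a\xi^\circ_{(m,a)}$. Input $a$ yields

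$$P\Big(\frac12+\eta m+\eta b_a\Big)+\Big(\frac\tau6-\omega(H\zeta)_a\Big)\big(\xi^\circ_{(0,a)}-\eta b_a\big).$$

The output of $\xi^\circ$ is $H$ times its input, and $H$ is symmetric. The terms pairing $\zeta$ with $\xi^\circ$ therefore cancel in the sum over $a$. Up to a constant, what remains is

$$\eta\Big(P-\frac\tau6\Big)\mathbf 1^\top b+\eta\omega\,(H\zeta)^\top b.$$

Since $\mathbf 1^\top b=\mathbf 1^\top s$ and $(H\zeta)^\top Hs=\|s\|_1$, the first formula follows.

Finally, $F(0,0)=\sum_jp_j\max_iy_{i,j}$. Only the input types have a maximum that depends on $s$, and it is $\frac12+\eta(m+b_a)$. This gives the second formula, with $V_0$ the value at $b=0$. ∎

### B.4. Proof of Lemma 6

We may assume that the algorithm reads exactly $k=\lfloor\sigma^2n\rfloor$ distinct coordinates. Change the laws of the $h_a$ from $\nu_0$ to $\nu_1$ one at a time. It suffices to bound the effect of each change by $1/\sqrt{(2m)!}$.

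Fix $a$, and condition on all other coordinates of $h$. For each index $a'$,

$$b_{a'}=(\text{a known number})+H_{a',a}h_a+\sigma(HZ)_{a'}.$$

The vector $HZ$ is standard Gaussian, and $|H_{a',a}|=n^{-1/2}$ for every $a'$.

For each coordinate read, subtract the known number, multiply by the sign of $H_{a',a}$, and divide by $\sigma$. Given $h_a$, the resulting $k$ numbers are independent $\mathcal N(h_a/(\sigma\sqrt n),1)$ variables, whichever coordinates the algorithm chooses. Its output is a function of these numbers and its internal randomness.

Their sum divided by $\sqrt k$ is sufficient for $h_a$. It has law $\mathcal N(\tilde h,1)$, where $\tilde h=h_a\sqrt{k/(\sigma^2n)}\in[-1,1]$. The two possible laws of $\tilde h$ share their first $2m$ moments.

The density of $\mathcal N(\tilde h,1)$ relative to $\mathcal N(0,1)$ is $\sum_t\tilde h^t\mathrm{He}_t/t!$. The Hermite polynomials $\mathrm{He}_t$ are orthogonal with squared norms $t!$. The difference of the two mixture densities therefore has squared $L^2$ norm at most

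$$\sum_{t>2m}\frac4{t!}\le\frac4{(2m)!}.$$

By the Cauchy–Schwarz inequality, the total variation distance is at most $1/\sqrt{(2m)!}$. ∎

### B.5. Proof of Lemma 7

Encode tosses as $\pm1$. Put $R=\lfloor\rho/(8\Delta)\rfloor\ge1$, so that $R\ge\rho/(16\Delta)$. The *prefix* of a coin consists of its tosses until their sum $S$ has $|S|=R$ or their number $t$ equals $R^2$.

Consider a coin with success probability $\frac12+\Delta'$. We use $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$. The likelihood ratio of any prefix, relative to a fair coin, is at least

$$\exp\big(2\Delta'S-4\Delta'^2t\big)\ge\exp\big(-\rho/4-\rho^2/16\big)\ge1-\rho.$$

The law of the prefix is thus a mixture of the fair law, with weight $1-\rho$, and a residual law that depends on $\Delta'$.

The simulator marks each coin independently with probability $\rho$.

- It opens the marked coins at the start and draws their prefixes from the residual laws.
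- For an unmarked coin, it answers with fresh fair tosses, and it opens the coin only when the prefix is complete.
- After a prefix ends, it uses the coin's true probability.

This reproduces the joint law of all tosses exactly.

Let $S$ and $t$ now denote the running sum and count of the fair tosses given out for an unmarked coin. The sum of $S^2-t$ over unmarked coins is a martingale over the at most $Q$ steps of the algorithm. Hence $\mathbb E\sum S^2=\mathbb E\sum t\le Q$.

A completed prefix has $S^2+t\ge R^2$. So at most $2Q/R^2\le512\Delta^2Q/\rho^2$ unmarked coins are opened in expectation. The marked coins contribute $\rho J$. ∎

## C. Extensions to Additional Setups

### C.1. Proof of Proposition 1

**User fairness alone.** Here $F(\delta)=\langle\phi_{0,\delta^U}\rangle$. The upper bound follows from Lemma 4 with $\Phi=\{\phi_{0,\delta^U},\phi_{0,0}\}$, taking $\gamma=1-\delta^U$ in Lemma 3.

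For the lower bound, make all types identical and let $\beta=\delta^U/40$. Item 1 has revenue $1$ and purchase probability $\beta$. All other items have revenue $\beta$ and purchase probability $\frac12$, except that one of them may have probability $\frac12+\Delta$, where $\Delta\le\frac18$.

Let $y^*$ be the largest purchase probability. The optimal policy mixes item 1 with a favorite item and makes the user constraint tight. Hence

$$\mathrm{PoF}(\delta)=\frac{(\delta^Uy^*-\beta)(1-y^*)}{y^*-\beta}.$$

The logarithmic derivative of this expression is at most $-1$ on $[\frac12,\frac58]$. For $\Delta$ a large enough multiple of $\epsilon$, an $\epsilon$-estimator therefore detects whether the exceptional item exists.

When it does not exist, some item $i\ge2$ is tested at most $Q/(N-1)$ times in expectation. Making that item exceptional changes the law of the transcript by $O(\Delta^2Q/N)$ in KL divergence. Pinsker's inequality gives $Q=\Omega(N/\epsilon^2)$.

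**Item fairness alone.** Take a bipartite graph with $n=N-1$ vertices on each side and maximum matching size $\mu$. Let $r_i=1$ for all $i$. Give types $1,\dots,n$ mass $\delta^I/N$ each, and let the other types share the remaining mass.

Set $y_{N,j}=\frac34$ for all $j$. For $i\le n$, set $y_{i,j}=\frac12+\Delta$ if $ij$ is an edge and $y_{i,j}=\frac12$ otherwise, where $\Delta\le\frac18$.

Item $N$ is best for every type, so each other item receives exactly its quota. The traffic on edges, multiplied by $N/\delta^I$, is a fractional matching. Conversely, every matching can be completed to a feasible policy. Thus

$$\mathrm{PoF}(\delta)=\frac{4\delta^I}{3N}\Big(\frac n4-\Delta\mu\Big).$$

Put $\vartheta'=\vartheta/5$, and let $\epsilon'$ be the accuracy that Lemma 9 gives for $\vartheta'$. With $\Delta=2\epsilon/(\delta^I\epsilon')$, an $\epsilon$-estimator finds $\mu$ to within $\epsilon'n$. Taking the median of $O(1)$ runs raises its success probability to $0.9$. Let $\rho=n^{-2\vartheta'}$.

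- If $8\Delta\le\rho$, Lemma 7 simulates the estimator with $O(n^{2-2\vartheta'}+\epsilon^2Qn^{4\vartheta'})$ expected adjacency queries. We abort at ten times this bound, which leaves success probability at least $0.8$. Lemma 9 then gives $Q=\Omega(n^{2-5\vartheta'}/\epsilon^2)$.
- If $8\Delta>\rho$, then $\epsilon^{-2}=O(n^{4\vartheta'})$. Each experiment can be simulated with one query, so $Q=\Omega(n^{2-\vartheta'})=\Omega(n^{2-5\vartheta'}/\epsilon^2)$. ∎

### C.2. Proof of Proposition 2

By Lemma 1, the number

$$1-\frac{\langle\phi_{\lambda,\delta^U}\rangle-(\delta^I/N)\sum_i\lambda_i}{\langle\phi_{0,0}\rangle}$$

is at most $\mathrm{PoF}(\delta)$, with equality at a minimizing $\lambda$. The numerator is $O(1)$, and the denominator is at least $\ell^2$. Apply Lemma 4 with $\Phi=\{\phi_{\lambda,\delta^U},\phi_{0,0}\}$ and with $\epsilon$ reduced by a constant factor. ∎

## D. Supplementary Lemmas

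**Lemma 8 (Moment matching; Cai and Low 2011, Lemma 1).** *For every even $k\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy $\int|t|\,d\nu_1-\int|t|\,d\nu_0=2E_k$. Here $E_k$ is the error of the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $k$. By Bernstein's theorem, $E_k=\Theta(1/k)$.*

**Lemma 9 (Matching size; Azarmehr et al. 2025, Theorem 1, in the bipartite form used in their Section 4).** *For every $\vartheta>0$ there is $\epsilon'>0$ with the following property. Any randomized algorithm that estimates the maximum matching size of a bipartite graph with $n$ vertices per side to within $\epsilon'n$, with probability at least $2/3$, makes $\Omega(n^{2-\vartheta})$ queries to the adjacency matrix.*
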